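# Robust Imitation at a Fixed Uncertainty Radius: The Exact Horizon Exponent for Recovering Experts

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A robust imitation learner observes an expert in one nominal environment and must match its worst-case value over a ball of transition models. The occupancy bound behind distributionally robust behavioral cloning is informative only for radii of order $1/H$, where $H$ is the horizon. We treat a fixed radius and a growing horizon, for rectangular $f$-divergence balls that add no new transitions. We assume that the expert nominally leaves rare states at rate $1-\lambda$, a condition weaker than a spectral gap. Suppose the expert lies in a known finite class $\Pi$ of deterministic policies, and the target normalized gap $\varepsilon$ is small but at least $e^{-H}$. Then the minimax number of demonstrated state-action pairs is $\log|\Pi|\,(H/\varepsilon)^{p_\star+o(1)}$, where $p_\star\in(1,\infty]$ is determined by a one-step moment problem. For chi-square balls we obtain three phases, and the first two are tight up to constants. The exponent is 2 up to radius $(1-\lambda)/(1+\lambda)$. It then rises continuously to 4 at radius $(1-\lambda)/\lambda$. At every larger radius the sample complexity is exponential in $H$. For KL and total variation balls no polynomial bound holds at any radius. Under a further no-trapping condition, $p_\star$ is also the critical power of the cloning loss for misspecified policy classes.**

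*Index Terms*— **Imitation Learning, Robust Markov Decision Processes, Sample Complexity**

## I. Introduction

A cyclist who learned on calm days can usually cope with a crosswind. Ordinary riding is full of wobbles and corrections, and the wind calls for the same corrections. One would like this to hold for a cloned policy too: if the expert visibly recovers from bad luck, its imitator should survive a systematic change of dynamics. We ask how large that change can be and how many demonstrations are needed.

The question comes from Panaganti, Xu, Kalathil and Ghavamzadeh [1], who formulated robust imitation learning (IL) from nominal demonstrations. Their method, DR-BC, replaces the ball of transition models by a ball of state distributions. This step rests on a total variation (TV) estimate [1, Lemma 7] that multiplies the radius by the horizon $H$, so their radius is $O(1/H)$. Such an adversary alters about one transition per episode. A change of gravity or damping, as in their experiments, acts at every step and does not shrink with $H$. They also leave other divergences and general function approximation open.

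**Imitation Learning:** Behavioral cloning (BC) without model mismatch is well understood [2]–[4]. Agrawal et al. [5], [6] extend DR-BC with flow constraints and pretrained models. The occupancy bound in [5] is again the radius times $H$. Goel, Pei and Wang [7] allow arbitrary shifts, but their learner sees state trajectories from the test environment and may stop acting. Our learner has neither option.

**Robust RL:** We use the robust Markov decision process (RMDP) framework of [8], [9]. Offline guarantees commonly assume that the data cover the occupancies of perturbed models [10], [11]. The average-reward analysis of [12] assumes nominal mixing, but its radius shrinks with the smallest transition probability. In supervised learning, Duchi and Namkoong [13] relate power-divergence balls to higher moments of the loss, and Hanneke and Kpotufe [14] derive rates from an assumed transfer exponent. Here the dynamics generate the exponent, and the task is to find it.

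**Perturbed Markov Chains:** Bounds based on mixing [15], or on a Poincaré inequality and relative entropy [16], contain an additive term that remains when the nominal error tends to zero. The closest bound without such a term that we know is the $L^2$ theory of Negrea and Rosenthal [17]. For reversible chains with absolute spectral gap $1-\lambda$, it covers chi-square radii below $(1-\lambda)^2$. Azar et al. [18] showed that a small bias at each step can raise a stationary probability to a smaller power.

Our assumption is a single-scale form of Wang's super-Poincaré inequality [19]. Testing an equation against a power of its truncated solution is a classical method for elliptic equations, and critical $L^p$ exponents are known for diffusions with form-bounded drift [20], [21]. Our lower bounds use Cramér's change of measure and the fail-state argument of [2], [3].

**Main Contributions:** All results concern experts satisfying the nominal recovery condition (3) below.

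**(i)** We reduce the amplification of errors over arbitrarily long horizons to a one-step gain $G(p)$. If $G(p)<1$, the worst-case expected loss is at most a constant times its nominal $L^p$ norm, for every horizon and state space (Theorem 2).

**(ii)** For deterministic experts and $G(p)<1$, cloning with the $p$-th power of the loss satisfies an oracle inequality (Theorem 3). Every power below $p_\star$ can fail, even with infinite data (Theorem 1).

**(iii)** For realizable deterministic classes and every $f$, we prove that $p_\star$ is the minimax exponent (Theorem 4). For power divergences, including chi-square, we find the exact radius separating polynomial from exponential sample complexity (Theorem 5).

## II. Robust Imitation Learning

### A. Problem Formulation

An RMDP has finite state and action spaces $\mathcal S,\mathcal A$, rewards in $[0,1]$, an initial law $\mu$, a discount $\gamma\in[1/2,1)$ and a nominal model $P^o$. Put $H=1/(1-\gamma)$. Fix $\rho>0$ and a continuous convex $f:[0,\infty)\to\mathbb R$ with $f(1)=0$. The uncertainty set is

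$$\mathcal P=\bigotimes_{s,a}\{P_{s,a}\ll P^o_{s,a}:\ D_f(P_{s,a}\|P^o_{s,a})\le\rho\},$$

where $D_f(P\|P')=\mathbb E_{P'}f(dP/dP')$. Write $V^{\rm rob}_\pi=\min_{P\in\mathcal P}\mathbb E_\mu V_\pi^P$. Given an expert $\pi_e$, define the normalized gap and the cloning loss by

$$\Delta(\pi)=\frac{V^{\rm rob}_{\pi_e}-V^{\rm rob}_\pi}{H},\qquad \ell_\pi(s)=D_{\rm TV}(\pi(\cdot|s),\pi_e(\cdot|s)).$$

Let $K_P$ be the expert's state transition kernel under $P$, and $d_P$ its normalized discounted occupancy. Put $d=d_{P^o}$. All norms are taken in $L^p(d)$. As in [1], the learner receives $N$ independent pairs with $s_i\sim d$ and $a_i\sim\pi_e(\cdot|s_i)$.

Action values lie in $[0,H]$. Subtracting the two Bellman equations therefore gives, for $D_P=(V^P_{\pi_e}-V^P_\pi)/H$,

$$D_P\le\ell_\pi+\gamma K_PD_P.\tag{1}$$

Iterating (1) yields

$$\Delta(\pi)\le\max_{P\in\mathcal P}\mathbb E_\mu D_P\le H\max_{P\in\mathcal P}\mathbb E_{d_P}\ell_\pi.\tag{2}$$

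The last maximum is the robust cloning loss of [1].

**Recovery.** Let $R_P(s,\cdot)=\gamma K_P(s,\cdot)+(1-\gamma)\mu$ and $R=R_{P^o}$. The chain $R$ describes nominal episodes played one after another, and $dR=d$. For $\lambda\in(0,1)$ and $B\ge1-\lambda$, call the expert *$(\lambda,B)$-recovering* if

$$\mathbb E_d[u\,Ru]\le\lambda\,\mathbb E_d[u^2]+B\,(\mathbb E_du)^2\quad\text{for all }u\ge0.\tag{3}$$

For $u=\mathbf 1_A$, this says that the expert stays in $A$ with probability at most $\lambda+Bd(A)$. The case $B=1-\lambda$ is a Poincaré inequality with spectral gap $1-\lambda$. Larger $B$ allows experts that do not mix (Section IV). Condition (3) involves neither the perturbed models nor the learner. We write $\kappa=B/\lambda$.

**The gain.** For $p>1$, call a pair $(L,Y)$ of nonnegative random variables *$p$-admissible* if

$$\mathbb EL=1,\qquad \mathbb Ef(L)\le\rho,\qquad \mathbb EY^p\le1,\qquad \mathbb EY^{p/2}\le\lambda.\tag{4}$$

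Here $L$ represents the likelihood ratio of one perturbed step, and $Y$ the factor by which that step changes the risk of a later mistake. The last two constraints will come from stationarity and recovery. Define

$$G(p)=\sup_{(L,Y)\ p\text{-admissible}}\mathbb E[LY],\qquad p_\star=\inf\{p>1:G(p)\le1\},$$

with $\inf\emptyset=\infty$. These quantities depend only on $(f,\rho,\lambda)$.

Finally, let $\omega=\sup\mathbb E[L\mathbf 1_E]$, over $L$ as in (4) and events $E$ with $\Pr(E)\le\lambda$. The ball is *trap-free* if $\omega<1$.

Throughout, $c$ and $C$ are positive constants depending only on $f,\rho,\lambda,B$ and the exponents in the statement.

### B. Need for a Higher-Order Loss

**Theorem 1** (Robustness gap). *Let $1\le q<p_\star$ and $M\ge1$. For every large $H$ there is an RMDP with a deterministic, robust-optimal, $(\lambda,1-\lambda)$-recovering expert, and two policies $\pi_1,\pi_2$, such that:*

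*(a) $\max_s\ell_{\pi_1}(s)=o(1/H)$, so $\Delta(\pi_1)\to0$, whereas $\Delta(\pi_2)\ge c$;*

*(b) every objective $F$ with $\|\ell\|_1\le F(\ell)\le M\|\ell\|_q$ satisfies $F(\ell_{\pi_2})<F(\ell_{\pi_1})$.*

*Remark 1.* We always have $p_\star>1$. So BC with infinite data can lose a constant fraction of the robust value, although its class contains a uniformly accurate policy. When $p_\star>2$, the same holds for DR-BC with a chi-square ball of any fixed radius around $d$, because that objective satisfies the hypothesis of (b) with $q=2$.

### C. Robustness Against Model Mismatch at a Fixed Radius

**Theorem 2** (Transfer to the worst-case model). *Let the expert, possibly stochastic, be $(\lambda,B)$-recovering.*

*(a) If $p>1$ and $G(p)<1$, then every $\varphi\ge0$ satisfies*

$$\max_{P\in\mathcal P}\mathbb E_{d_P}\varphi\le C_p\|\varphi\|_p,\qquad C_p=\frac{18(1+\kappa)}{\lambda^2(1-G(p))^2}.$$

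*(b) If $p\ge2$ and $G(p)\le1$, then every policy $\pi$ satisfies*

$$\Delta(\pi)\le\big[\,2H(3+3\kappa H)^{p-1}\|\ell_\pi\|_1\big]^{1/p}.$$

*Remark 2.* For a trap-free ball, (a) applies to every $p>p_\star$ (Lemma 6). By Theorem 1 and (2), it fails for $p<p_\star$ with any constant independent of the instance. By duality, (a) says that $\|d_P/d\|_{p/(p-1)}\le C_p$. This identifies the ball of state distributions that DR-BC should use, and it suggests the following algorithm.

---

**Algorithm 1** Behavioral cloning of order $p$

1. **Input:** demonstrations $(s_i,a_i)_{i=1}^N$, a finite policy class $\Pi$, an exponent $p$.
2. **Output:** $\hat\pi\in\arg\min_{\pi\in\Pi}\frac1N\sum_{i}(1-\pi(a_i|s_i))^p$.

---

**Theorem 3** (Oracle inequality). *Let the expert be deterministic and $(\lambda,B)$-recovering, and let $G(p)<1$. For any finite class $\Pi$ of stochastic policies,*

$$\mathbb E\,\Delta(\hat\pi)\le C_pH\Big(2\min_{\pi\in\Pi}\|\ell_\pi\|_p^p+\frac{2\log|\Pi|}N\Big)^{1/p}.$$

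In particular, with enough data the failure in Theorem 1 cannot occur.

We next compare with all learners. For an integer $m\ge1$, let $N_\star(H,\varepsilon,m)$ be the least $N$ with the following property. For every $\mathcal S,\mathcal A$ and every class $\Pi$ of at most $2^m$ deterministic policies, some learner has $\mathbb E\Delta\le\varepsilon$ on all RMDPs of horizon $H$ whose expert lies in $\Pi$ and is $(\lambda,B)$-recovering. The learner may output a policy outside $\Pi$.

**Theorem 4** (Minimax exponent). *For every $f,\rho,\lambda,B$:*

*(a) if $p>p_\star$, then $N_\star\le Cm(H/\varepsilon)^p$ for all $\varepsilon\in(0,1)$;*

*(b) if $1<p<p_\star$, then $N_\star\ge cm(H/\varepsilon)^p$ whenever $e^{-H}\le\varepsilon\le c$.*

*For the KL and TV divergences, $p_\star=\infty$ for every $\rho$ and $\lambda$.*

**Theorem 5** (Phase diagram). *Let $f(x)=x^k-1$ with $k>1$. Put $k'=k/(k-1)$ and $\rho_c=\lambda^{1-k}-1$.*

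*(a) On $0<\rho\le\rho_c$, the exponent $p_\star$ is continuous and nondecreasing in $\rho$, lies in $[k',2k']$, and equals $2k'$ at $\rho_c$. The ball is trap-free for $\rho<\rho_c$.*

*(b) If $k\le2$ and $\rho\le\rho_c$, then $N_\star=\Theta(m(H/\varepsilon)^{p_\star})$ for $e^{-H}\le\varepsilon\le c$.*

*(c) If $\rho>\rho_c$, then $N_\star\ge m\,\varepsilon^{-cH}$ for $\varepsilon\le c$.*

*(d) If $k=2$, then $p_\star=2$ exactly when $\rho\le(1-\lambda)/(1+\lambda)$.*

For chi-square balls ($k=2$), in the stated ranges of $\varepsilon$, this reads as follows.

| Radius | Minimax sample size |
|---|---|
| $\rho\le\frac{1-\lambda}{1+\lambda}$ | $\Theta(m(H/\varepsilon)^2)$ |
| $\frac{1-\lambda}{1+\lambda}<\rho<\frac{1-\lambda}{\lambda}$ | $\Theta(m(H/\varepsilon)^{p_\star})$, with $2<p_\star\le4$ |
| $\rho=\frac{1-\lambda}{\lambda}$ | $\Theta(m(H/\varepsilon)^4)$ |
| $\rho>\frac{1-\lambda}{\lambda}$ | at least $m\,\varepsilon^{-cH}$ |

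*Remark 3.* The lower bounds use two actions and robust-optimal experts with spectral gap at least $1-\lambda$. They hold even if the learner knows the reward, $\mu$ and $K_{P^o}$, though not the full model $P^o$. On deterministic classes the loss is zero-one, so Algorithm 1 is ordinary BC (compare [22]). The power of the loss matters for stochastic classes that miss the expert.

## III. Analysis Details

### A. Useful Technical Results

Write $\mathbb E_L[X]=\mathbb E[LX]$, and let $\Pr_L$ be the corresponding probability.

**Lemma 6** (Properties of the gain). *(a) $p_\star>1$, and for $p>1$ we have $G(p)\le1$ if and only if $p\ge p_\star$. (b) If $\omega<1$, then $G(p)<1$ for all $p>p_\star$. (c) If $p_\star<2$, then $\omega<1$.*

*Proof.* (a) For small $\delta>0$, the variable $L=1\pm\delta$ with a fair sign satisfies (4). Take $E\subset\{L=1+\delta\}$ of probability $t=\lambda^2/2$, and $Y=t^{-1/p}\mathbf 1_E$. Then $G(p)\ge(1+\delta)t^{1-1/p}>1$ for $p$ near 1, so $p_\star>1$.

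A pair $(L,Y)$ is $p$-admissible exactly when $(L,Y^{p/p_0})$ is $p_0$-admissible. For $p_0<p$, Jensen's inequality thus gives $G(p)\le G(p_0)^{p_0/p}$. Hence $G(p)\le1$ for $p>p_\star$. If $(L,Y)$ is $p_\star$-admissible, then $\mathbb E_LY^{p_\star/p}\le1$ for all $p>p_\star$, and Fatou's lemma gives $G(p_\star)\le1$. The converse is the definition of $p_\star$.

(b) Let $(L,Y)$ be $p$-admissible. Put $\theta=p_\star/p$, $U=Y^{1/\theta}$ and $Z=Y^{p/2}$. By (a), $\mathbb E_LU\le1$. For an independent $\xi$ uniform on $[0,1]$, the event $\{\xi\le Z\}$ has probability at most $\lambda$. Therefore $\mathbb E_L\min(Z,1)\le\omega$. Since $U=Z^{2/p_\star}$,

$$\mathbb E_L(1-U)_+\ge\min(1,2/p_\star)\,\mathbb E_L(1-Z)_+\ge\min(1,2/p_\star)(1-\omega)=:c_0.$$

Concavity and Taylor's theorem give $u^\theta\le1+\theta(u-1)-\frac12\theta(1-\theta)(1-u)_+^2$ for $u\ge0$. It follows that $\mathbb E_LY\le1-\frac12\theta(1-\theta)c_0^2$.

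(c) Let $\Pr(E)\le\lambda$, and let $E'$ be an event of probability $\lambda$ independent of $(L,E)$. With $Y=\lambda^{-2/p_\star}\mathbf 1_{E\cap E'}$, the pair $(L,Y)$ is $p_\star$-admissible. So $\Pr_L(E)\le\lambda^{2/p_\star-1}<1$. ∎

Call a $p$-admissible pair a *$p$-witness* if $\mathbb E_LY=1$ and $\Pr_L(Y\ne1)>0$.

**Lemma 7** (Witnesses). *A $p$-witness exists for every $1<p<p_\star$. Whenever a $p$-witness exists, a finitely valued one exists.*

*Proof.* Choose an admissible pair with $1<\mathbb E[LY]<\infty$, truncating $Y$ if necessary. Since $\mathbb EY\le1$, some $t\in(0,1]$ makes $L'=(1-t)L+t$ satisfy $\mathbb E[L'Y]=1$. The pair $(L',Y)$ is admissible by convexity. It is a witness because $L'>0$ and $\mathbb EY^{p/2}<1$.

The mean of an integrable random vector lies in the convex hull of its range. Applying this to $(L,f(L),Y^p,Y^{p/2},LY,L\mathbf 1_{Y\ne1})$ proves the second claim. ∎

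### B. Proof of Theorem 2

The next lemma reduces an arbitrary chain to the moment problem (4).

**Lemma 8** (Energy inequality). *Let $P\in\mathcal P$, $p>1$ and $h\ge0$ with $\|h\|_p>0$. Put $\eta=(\mathbb E_dh^{p/2})^2/\mathbb E_dh^p$. Then*

$$\mathbb E_d[h^{p-1}R_Ph]\le G(p)(1+\kappa\eta)^{2/p}\,\mathbb E_dh^p,\tag{5}$$

$$\mathbb E_d[R_Ph]\le G(p)\lambda^{-2/p}\|h\|_p.\tag{6}$$

*Proof.* We have $R_P(s,\cdot)\ll R(s,\cdot)$, and joint convexity gives $D_f(R_P(s,\cdot)\|R(s,\cdot))\le\rho$. Draw $s$ with probability proportional to $d(s)h(s)^p$, and then $s'\sim R(s,\cdot)$. Set

$$L=\frac{R_P(s,s')}{R(s,s')},\qquad Y=\frac{h(s')}{h(s)}.$$

Then $\mathbb EL=1$ and $\mathbb Ef(L)\le\rho$. Stationarity and (3), respectively, give

$$\mathbb EY^p\le\frac{\mathbb E_d[R(h^p)]}{\mathbb E_dh^p}=1,\qquad \mathbb EY^{p/2}=\frac{\mathbb E_d[h^{p/2}R(h^{p/2})]}{\mathbb E_dh^p}\le\lambda(1+\kappa\eta).$$

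So $(L,(1+\kappa\eta)^{-2/p}Y)$ is admissible. Since $\mathbb E[LY]=\mathbb E_d[h^{p-1}R_Ph]/\mathbb E_dh^p$, this proves (5).

For (6), draw $s\sim d$ instead and take $Y=\lambda^{2/p}h(s')/\|h\|_p$. Then $\mathbb EY^p=\lambda^2$, so $\mathbb EY^{p/2}\le\lambda$ and the pair is admissible. ∎

If $\|h\|_p=0$, the left sides of (5) and (6) vanish by absolute continuity.

*Proof of Theorem 2.* Fix $P\in\mathcal P$ and write $G=G(p)$. Suppose $W\ge0$ satisfies $W\le\varphi+\gamma K_PW$, and put $J=\mathbb E_\mu W/H$. Then $W+J\le\varphi+R_PW$. For any real $b$, the function $h=(W-b)_+$ therefore satisfies

$$h+J\le\varphi+R_Ph\quad\text{on }\{W\ge b\}.\tag{7}$$

Multiplying by $h^{p-1}$ and integrating gives

$$\mathbb E_dh^p+J\,\mathbb E_dh^{p-1}\le\mathbb E_d[\varphi h^{p-1}]+\mathbb E_d[h^{p-1}R_Ph].\tag{8}$$

(a) Take $W=\sum_{t\ge0}\gamma^tK_P^t\varphi$, so that $J=\mathbb E_{d_P}\varphi$. Put $\delta=(1-G)/(6+6\kappa)$, and choose $b$ with $d(W>b)\le\delta\le d(W\ge b)$. Cauchy–Schwarz gives $\eta\le\delta$, and so

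$$G(1+\kappa\eta)^{2/p}\le G(1+3\kappa\delta)\le(1+G)/2.$$

By (5), (8) and Hölder's inequality, $\|h\|_p\le2\|\varphi\|_p/(1-G)$. Now integrate (7) over $\{W\ge b\}$ and use (6):

$$\delta J\le\|\varphi\|_p+\lambda^{-2}\|h\|_p\le\frac{3\|\varphi\|_p}{\lambda^2(1-G)}.$$

This proves (a).

(b) Take $\varphi=\ell_\pi$ and $W=(D_P)_+$, which (1) allows. Then $0\le W\le1$. Put $v=\mathbb E_\mu W$, so that $J=v/H$. By (2) it suffices to bound $v$, and we may assume $v>0$.

By continuity, choose $b\in\mathbb R$ such that

$$\mathbb E_dh=a:=\frac{v}{2+2\kappa H}\le\frac12.$$

Since $a\ge\mathbb E_dW-b\ge-b$, we have $h\le3/2$. Because $p\ge2$ and $G\le1$, (5) and Cauchy–Schwarz give

$$\mathbb E_d[h^{p-1}R_Ph]\le\mathbb E_dh^p+\kappa(\mathbb E_dh^{p/2})^2\le\mathbb E_dh^p+\kappa a\,\mathbb E_dh^{p-1}.$$

The terms $\mathbb E_dh^p$ now cancel in (8). Moreover $\kappa a\le v/(2H)$, and $\mathbb E_dh^{p-1}\ge a^{p-1}$ by Jensen's inequality. Hence

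$$\frac v{2H}\,a^{p-1}\le(3/2)^{p-1}\|\ell_\pi\|_1.$$

Substituting $a$ proves (b). ∎

### C. Proofs of Theorem 3 and Theorem 4(a)

For a deterministic expert, $1-\pi(a_i|s_i)=\ell_\pi(s_i)$. Let $\hat X_\pi$ be the objective of Algorithm 1, and let $X_\pi=\|\ell_\pi\|_p^p$ be its mean. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E\exp\{N(X_\pi/2-\hat X_\pi)\}\le1$.

Summing over $\Pi$ and applying Jensen's inequality gives $\mathbb E[X_{\hat\pi}/2-\hat X_{\hat\pi}]\le\log|\Pi|/N$. Also $\mathbb E\hat X_{\hat\pi}\le\min_\pi X_\pi$. Thus

$$\mathbb E\|\ell_{\hat\pi}\|_p^p\le2\min_{\pi\in\Pi}\|\ell_\pi\|_p^p+2\log|\Pi|/N.\tag{9}$$

Theorem 3 follows from (2), Theorem 2(a), (9) and Jensen's inequality.

In Theorem 4(a) the losses are zero-one and the minimum in (9) is zero. So $\mathbb E\|\ell_{\hat\pi}\|_1\le2m/N$. If $p\ge2$, apply Lemma 6(a), Theorem 2(b) and Jensen's inequality. If $p<2$, Lemma 6(b,c) gives $G(p)<1$, and Theorem 3 applies. In both cases $\mathbb E\Delta(\hat\pi)\le CH(m/N)^{1/p}$. ∎

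### D. Proofs of Theorem 4(b) and Theorem 1

A *test system* consists of Markov kernels $K,\tilde K$ on a standard Borel space, a stationary law $\nu$ of $K$, a number $t>0$ and disjoint sets $A_1,\dots,A_m$, such that:

- **(T1)** $\mathbb E_\nu[uKu]\le\lambda\mathbb E_\nu u^2+(1-\lambda)(\mathbb E_\nu u)^2$ for all bounded $u$;
- **(T2)** $D_f(\tilde K(x,\cdot)\|K(x,\cdot))\le\rho$ for all $x$, and $\tilde K$ is bounded by a constant multiple of $K$;
- **(T3)** $\nu(A_j)\le t/m$ for all $j$.

Let $\tau$ be the hitting time of $A=\bigcup_jA_j$. The *value* of the system is $w=\mathbb E\gamma^\tau$, for the chain $\tilde K$ started from $\nu$.

**Lemma 9** (From test systems to RMDPs). *A test system yields $2^m$ finite RMDPs with deterministic, robust-optimal, $(\lambda,1-\lambda)$-recovering experts and $d(A)\le t$, with the following properties.*

*(a) If $N\le m/(2t)$, every learner has $\mathbb E\Delta\ge w/16$ on one of them.*

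*(b) In each of them, a policy that deviates from the expert with probability $1/2$ on $A$ has $\Delta\ge w/8$.*

*Proof.* We first make the system finite. Take refining finite partitions that generate the Borel sets and in which each $A_j$ is a union of cells. Discard null cells. Replace $K$ by the kernel $\nu(I)^{-1}\int_IK(x,I')\,\nu(dx)$ on cells $I,I'$, and do the same for $\tilde K$. This preserves stationarity, (T1) and (T3). It preserves (T2) by joint convexity and data processing.

Let $\mathsf E_n$ be conditional expectation given the $n$-th partition. In the finite system,

$$\Pr(\tau=i)=\mathbb E_\nu\big[(\mathbf 1_{A^c}\mathsf E_n\tilde K)^i\mathbf 1_A\big].$$

By (T2), $\tilde K$ is bounded on $L^1(\nu)$. By martingale convergence, $\mathsf E_n$ tends strongly to the identity on that space. So each of these probabilities converges to its original value, and a fine enough partition has value at least $w/2$. Fix such a partition.

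Add an absorbing fail state of reward 0, give all other states reward 1, and set $\mu=\nu$. For $\theta\in\{0,1\}^m$, define a model with actions $\{0,1\}$. At non-fail states outside $A$, both actions follow $K$. On $A_j$, action $\theta_j$ follows $K$ and the other action leads to the fail state. The expert plays $\theta_j$ on $A_j$ and 0 elsewhere. Let $\Pi$ consist of these $2^m$ experts.

By absolute continuity the expert never fails, so its robust value is $H$. Its occupancy is $\nu$. Condition (T1) gives (3) with $B=1-\lambda$, since mixing $K$ with $\nu$ preserves (T1). By (T2), the model with $\tilde K$ in place of $K$ belongs to $\mathcal P$. We evaluate policies in this model.

A wrong action at time $\tau$ loses normalized value $\gamma^{\tau+1}\ge\gamma^\tau/2$. This proves (b).

For (a), draw $\theta$ uniformly. Each $A_j$ is absent from the data with probability at least $1-Nt/m\ge1/2$. Given such data, $\theta_j$ is uniform. The states up to time $\tau$ are independent of $\theta$, the data and the learner's randomness. Conditionally on those states, the action at time $\tau$ is therefore wrong with probability at least $1/4$. The average gap is at least $\frac14\cdot\frac12\cdot\frac w2$. ∎

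The next construction realizes an admissible pair at every scale of a single chain. It is the converse of Lemma 8.

**Lemma 10** (Ladder). *Let $(L,Y)$ be finitely valued and $p$-admissible, with $\max Y=e^b>1$. For every $n\ge b$ and $m\ge1$ there is a test system with $t=e^{-pn}/2$ such that:*

*(a) if $(L,Y)$ is a witness and $n\le2H$, then $w\ge c\min(1,He^{-n})$;*

*(b) if $\Pr_L(Y=e^b)=1$, then $w\ge c\,4^{-n/(bH)}$.*

*Here $c$ depends only on $p$ and the pair.*

*Proof. Construction.* Let $I=[0,n+b]$ and $g(x)=\frac p2e^{-px}$. The states are a base state $o$ and the ladders $I\times\{j\}$, $1\le j\le m$. Give $\nu$ density $g/m$ on each ladder, and put the remaining mass $\nu(o)\ge1/2$ at $o$. Let $A_j=[n,n+b]\times\{j\}$, so that (T3) holds.

From $(x,j)$, the kernel $K$ draws $Y$ and moves to $(x+\log Y,j)$ if $x+\log Y\in I$. Otherwise, including when $Y=0$, it moves to $o$. Under $\nu$, the flow from the ladders into level $x$ has total density

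$$g(x)\,\mathbb E\big[Y^p\mathbf 1\{x-\log Y\in I\}\big]\le g(x).$$

Let $\sigma(x)\in[0,g(x)]$ be the deficit. From $o$, let $K$ jump to $(x,j)$ with density $\sigma(x)/(m\nu(o))$, and otherwise stay at $o$. This is a valid kernel because $\int\sigma\le1/2$, and it makes $\nu$ stationary.

For $x<b$, the value $Y=e^b$ contributes no inflow, so $\sigma(x)\ge g(x)\Pr(Y=e^b)$. A step from $o$ thus enters the levels $[0,b)$ with probability at least a constant $c_1>0$. The total entry density at level $x$ is at most $pe^{-px}$.

Define $\tilde K$ by drawing $Y$ from $\Pr_L$ and leaving the row at $o$ unchanged. Data processing and the boundedness of $L$ give (T2).

Inequality (T1) is unchanged when a constant is added to $u$, so assume $u(o)=0$. Put $\psi_j(x)=\sqrt{g(x)/m}\,u(x,j)$ on $I$, and $\psi_j=0$ elsewhere. By Cauchy–Schwarz,

$$\mathbb E_\nu[uKu]=\sum_j\mathbb E\Big[Y^{p/2}\int\psi_j(x)\psi_j(x+\log Y)\,dx\Big]\le\lambda\,\mathbb E_\nu u^2.$$

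This proves (T1).

*Part (a).* Run $\tilde K$ from $o$, and let $T\ge1$ be the first return time to $o$. For a witness, $\beta=\mathbb E_L\sqrt Y<1$. A walk from level $x$ survives $i$ steps only if $e^xY_1\cdots Y_i\ge1$. By Markov's inequality this has probability at most $e^{x/2}\beta^i$. Integrating against $pe^{-px}$ gives $\Pr(T>i+1)\le2\beta^i$. Hence $\mathbb ET\le c_2:=1+2/(1-\beta)$.

Now tilt the law of each step from $\Pr_L$ to $Y\cdot\Pr_L$. The tilted mean of $\log Y$ is $2c_3:=\mathbb E_L[Y\log Y]$, which is positive by strict convexity. A random walk with positive drift stays nonnegative forever with positive probability. So, with tilted probability $c_4>0$, the sums $S_i=\log(Y_1\cdots Y_i)$ satisfy $S_i\ge c_3i$ for all $i$.

Consider a walk started in $[0,b)$, and the event that it reaches $A$ within $n/c_3+1$ steps without leaving its ladder. Upward steps are at most $b$, so this event has tilted probability at least $c_4$. At the arrival step $i$, the likelihood ratio is $e^{S_i}\le e^{n+b}$. The event therefore has $\tilde K$-probability at least $c_4e^{-n-b}$. Using $\gamma^H\ge1/4$ and $n\le2H$,

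$$\alpha:=\mathbb E_o[\gamma^\tau;\tau<T]\ge c_1c_4e^{-n-b}\gamma^{n/c_3+2}\ge ce^{-n}.$$

By the strong Markov property, $w_o=\mathbb E_o\gamma^\tau$ satisfies $w_o=\alpha+\mathbb E_o[\gamma^T;T<\tau]\,w_o$. Also,

$$1-\mathbb E_o[\gamma^T;T<\tau]=\mathbb E_o[1-\gamma^T]+\mathbb E_o[\gamma^T;\tau<T]\le c_2/H+\alpha.$$

Therefore $w\ge w_o/2\ge\alpha/(2\alpha+2c_2/H)$, which proves (a).

*Part (b).* The chain starts on a ladder with probability at least $(1-e^{-pb})/2$. It then climbs by $b$ at each step, so $\tau\le n/b+1$. Use $\gamma^H\ge1/4$ again. ∎

*Proof of Theorem 4(b).* Take a finitely valued $p$-witness from Lemma 7. Let $c_0\le1$ be its constant in Lemma 10(a), and set $n=\log(c_0H/(32\varepsilon))$. For $e^{-H}\le\varepsilon\le c$ we have $b\le n\le2H$ and $w\ge32\varepsilon$. By Lemma 9(a), every learner with $N\le me^{pn}$ has expected gap at least $2\varepsilon$ on some instance. Hence

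$$N_\star\ge cm(H/\varepsilon)^p\quad\text{whenever a }p\text{-witness exists}.\tag{10}$$

It remains to treat KL and TV. For small $t$, both balls can raise an event $E$ of probability $t$ to probability $z=\rho/\log(1/t)$. Indeed, the KL divergence is at most $z\log(1/t)$ and the TV distance is at most $z$. The choice $Y=t^{-1/p}\mathbf 1_E$ is admissible for $t\le\lambda^2$. Letting $t\to0$ gives $G(p)=\infty$ for every $p$. ∎

*Proof of Theorem 1.* Fix $p\in(q,p_\star)$. Apply Lemmas 7, 10(a) and 9 with $m=1$ and $n=\log H$. Then $t=H^{-p}/2$ and $w\ge c$.

Let $\pi_2$ deviate from the expert with probability $1/2$ on $A$ and nowhere else. Lemma 9(b) gives $\Delta(\pi_2)\ge c$. Let $\pi_1$ deviate everywhere with probability $Mt^{1/q}=o(1/H)$. Then $\Delta(\pi_1)\to0$ by (2), while

$$F(\ell_{\pi_2})\le\tfrac12Mt^{1/q}<\|\ell_{\pi_1}\|_1\le F(\ell_{\pi_1}).\qquad∎$$

### E. Proof of Theorem 5

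The divergence constraint is now $\mathbb EL^k\le1+\rho$.

*Part (a).* Hölder's inequality bounds both $G(2k')$ and $\omega$ by

$$(1+\rho)^{1/k}\lambda^{1/k'}=\Big(\frac{1+\rho}{1+\rho_c}\Big)^{1/k}.$$

So $p_\star\le2k'$ for $\rho\le\rho_c$, and the ball is trap-free for $\rho<\rho_c$.

For small $t$, an event $E$ of probability $t$ can be raised to probability

$$z=\rho^{1/k}t^{1/k'},\tag{11}$$

because then $\mathbb EL^k\le1+z^kt^{1-k}=1+\rho$. Taking $Y=t^{-1/p}\mathbf 1_E$ and $t\to0$ shows that $G(p)=\infty$ for $p<k'$. Thus $p_\star\ge k'$.

Suppose $\rho=\rho_c$. Let $\xi=1\pm\delta$ with a fair sign, and let $E$ be an independent event of probability $\lambda(\mathbb E\xi^k)^{1/(k-1)}$. Set

$$L=\xi\mathbf 1_E/\Pr(E),\qquad Y=(\lambda L)^{k-1}.$$

Then $\mathbb EL=1$, $\mathbb EL^k=\lambda^{1-k}$, $\mathbb EY^{k'}=\lambda$ and $\mathbb E[LY]=1$. As $\delta\to0$, we have $\mathbb EY^{2k'}\to\lambda<1$. For small $\delta>0$ this pair is therefore a $2k'$-witness. For $p<2k'$, strict convexity gives $G(p)\ge\mathbb E_LY^{2k'/p}>1$. Hence $p_\star=2k'$.

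For continuity, write $G(p;\rho)$, which is nondecreasing in $\rho$. So $p_\star$ is nondecreasing too. Replacing $L$ by $(1-t)L+t$ shows that $G(p;(1-t)\rho)\ge(1-t)G(p;\rho)$. Each of the strict inequalities $G(p;\rho)>1$ and $G(p;\rho)<1$ therefore persists under small changes of $\rho$. By Lemma 6(a), $p_\star$ is lower semicontinuous. By Lemma 6(b), it is upper semicontinuous for $\rho<\rho_c$. Together with monotonicity, this gives continuity on $(0,\rho_c]$.

*Part (b).* Here $p_\star\ge k'\ge2$ and $G(p_\star)\le1$. The upper bound follows from Theorem 2(b) and (9). The lower bound has three cases.

If $\rho=\rho_c$, apply (10) to the witness just constructed.

If $p_\star=k'$, use the states $\{o,1,\dots,m\}$, with $A_j=\{j\}$ and $\nu(j)=t/m$. Let every row of $K$ equal $\nu$. Let every row of $\tilde K$ spread the mass $z$ of (11) evenly over $A$ and put the rest at $o$. For small $t$ this is a test system, and

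$$w\ge\frac{\gamma z}{1-\gamma(1-z)}\ge\frac{Hz}{2(1+Hz)}.$$

Choose $t$ so that $z=128\varepsilon/H$. Then $w\ge32\varepsilon$ for $\varepsilon\le c$, and Lemma 9(a) gives $N_\star\ge m/(2t)\ge cm(H/\varepsilon)^{k'}$.

In the remaining case, $p_\star>k'$ and $\rho<\rho_c$. We construct a $p_\star$-witness by compactness. Take $p_i\uparrow p_\star$ with $p_1>k'$, and $p_i$-admissible pairs $(L_i,Y_i)$ with $\mathbb E[L_iY_i]>1$. Their laws are tight, so a subsequence converges in law to some $(L,Y)$.

The $L_i$ have bounded $k$-th moments. By Hölder's inequality, the products $L_iY_i$ have bounded moments of order $(1/k+1/p_1)^{-1}>1$. Uniform integrability gives $\mathbb EL=1$ and $\mathbb E[LY]\ge1$. Fatou's lemma gives the other constraints in (4) at $p_\star$, and so $\mathbb E[LY]=1$ by Lemma 6(a). The event $\{Y=1\}$ has probability at most $\lambda$, so $\Pr_L(Y=1)\le\omega<1$. The pair is a witness, and (10) applies.

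*Part (c).* Put $a=(1+\rho)^{-1/(k-1)}<\lambda$, and take an event $E$ of probability $a$. Let $L=\mathbf 1_E/a$ and $Y=e^b\mathbf 1_E$, where $e^b=\min(\lambda/a,a^{-1/2})>1$. This pair is 2-admissible, and Lemma 10(b) applies with some constant $c_0$.

Choose $n=bH\log_4(c_0/(32\varepsilon))$. For $\varepsilon\le c$ we have $n\ge b$ and $w\ge32\varepsilon$. Lemma 9(a) gives $N_\star\ge me^{2n}\ge m\,\varepsilon^{-cH}$.

*Part (d).* Let $(L,Y)$ be 2-admissible, with $y=\mathbb EY\le\lambda$. Then

$$\mathbb E[LY]=y+\operatorname{Cov}(L,Y)\le y+\sqrt{\rho(1-y^2)}.$$

The right side is at most 1 when $\rho\le(1-y)/(1+y)$. Hence $\rho\le(1-\lambda)/(1+\lambda)$ implies $p_\star=2$.

Conversely, raising an event $E$ from probability $\lambda^2$ to probability $\lambda$ costs chi-square divergence exactly $(1-\lambda)/(1+\lambda)$. Any larger radius allows some probability $z>\lambda$. Taking $Y=\mathbf 1_E/\lambda$ gives $G(2)\ge z/\lambda>1$, so $p_\star>2$. ∎

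## IV. Examples

We verify condition (3) in three situations. Write $K=K_{P^o}$.

**Arbitrary experts.** If $\mathbb E_du=0$, then $Ru$ is centered and differs from $\gamma Ku$ by a constant. Since $\gamma\,dK\le d$,

$$\|Ru\|_2^2\le\gamma^2\,\mathbb E_d[K(u^2)]\le\gamma\|u\|_2^2.$$

So every expert is $(\sqrt\gamma,1-\sqrt\gamma)$-recovering, with a chi-square threshold of order $1/H$. The scale of radii in [1] is thus the one that episode restarts alone can absorb.

**Periodic experts.** Suppose the state includes a phase that cycles through $n$ values, as in a gait, and that $\mu$ is stationary for $K$. Suppose also that, given the phase, functions of consecutive states have correlation at most $\lambda$. If $u\ge0$ has mean $u_i$ in phase $i$, then

$$\mathbb E_d[uKu]\le\lambda\,\mathbb E_du^2+\frac1n\sum_iu_iu_{i+1}\le\lambda\,\mathbb E_du^2+n(\mathbb E_du)^2.$$

The expert is $(\lambda,n)$-recovering, although $K$ never mixes for $n\ge2$. The period enters our constants but not the exponent or the threshold.

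**Smoothing experts.** Suppose $\|Ru\|_\alpha\le M\|u\|_2$ for some $\alpha>2$. Hölder's inequality and interpolation give $\mathbb E_d[uRu]\le M\|u\|_1^\theta\|u\|_2^{2-\theta}$, with $\theta=1-2/\alpha$. By Young's inequality, (3) holds for every $\lambda\in(0,1)$, with $B$ depending only on $(\lambda,M,\alpha)$. For fixed $M$ and $\alpha$, Theorems 4 and 5 then give polynomial sample complexity for power-divergence balls of every fixed radius.

## V. Conclusion

For recovering experts, the cost of inheriting robustness from nominal demonstrations is set by one exponent, which compares the adversary's power in one step with the expert's rate of recovery. For chi-square balls and realizable deterministic classes, the minimax cost is either at most quartic in the horizon or at least exponential, and the boundary is $\lambda(1+\rho)=1$.

These results are minimax, so a particular system may be easier. Between the two chi-square thresholds, we characterize $p_\star$ by the moment problem (4) and have no closed form for it. For general $f$ we determine the exponent but not the behavior at $p=p_\star$. Wasserstein balls, which can move probability outside the nominal support, need a different argument.
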